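# The Matrix–Vector Complexity of Kernel $k$-Means Clustering: Tight Bounds for Every Approximation Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sketching methods for kernel $k$-means clustering access the $n\times n$ kernel matrix $K$ through products $Kv$. The known relative-error guarantees for general kernels pass through a low-rank approximation of $K$, and they use at least about $k/\epsilon$ products to reach the approximation ratio $1+\epsilon$.

We determine the optimal number of adaptive products for every ratio, up to polylogarithmic factors. It is $\sqrt k/\epsilon$ for $\epsilon\le k^{-1/2}$, it is $k^{1/3}\epsilon^{-4/3}$ for $k^{-1/2}\le\epsilon\le1$, and it is $k^{1/3}\epsilon^{-2/3}$ for $1\le\epsilon\le\sqrt k$. In particular, any fixed accuracy takes about $k^{1/3}$ products, so clustering is polynomially cheaper than rank-$k$ approximation. Our algorithm needs no incoherence or eigengap assumption. Our lower bounds hold for all adaptive randomized algorithms, regardless of running time.

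**Keywords:** kernel $k$-means clustering, matrix–vector complexity, randomized linear algebra

## 1. Introduction

Kernel $k$-means clustering partitions $n$ feature vectors $\phi_1,\dots,\phi_n$ into $k$ groups so as to minimize the total squared distance to the group centroids. The vectors are not given explicitly. They are known only through the kernel matrix $K=[\langle\phi_i,\phi_j\rangle]_{ij}$, which is often too large to store or factor.

Wang, Gittens, and Mahoney (2019) showed that a small sketch $KP$ determines a good clustering. They form a rank-$k/\epsilon$ Nyström approximation from the sketch and pass its factor to a linear $k$-means algorithm. With a Gaussian $P$, this gives the ratio $1+O(\epsilon)$ from $O(k/\epsilon^2)$ products with $K$. They also showed that a low-precision run of the power method suffices. Behind both results is the question of how much one must learn about $K$ in order to cluster.

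Every method based on low-rank approximation meets a barrier at $k$ products, since even a matrix of rank exactly $k$ cannot be recovered from fewer. We show that clustering has no such barrier. The optimal number of products for the ratio $1+\epsilon$ is, up to polylogarithmic factors,

$$
q^\star(k,\epsilon)=
\begin{cases}
k^{1/2}\,\epsilon^{-1}, & 0<\epsilon\le k^{-1/2},\\
k^{1/3}\,\epsilon^{-4/3}, & k^{-1/2}\le\epsilon\le 1,\\
k^{1/3}\,\epsilon^{-2/3}, & 1\le\epsilon\le k^{1/2},\\
1, & \epsilon\ge k^{1/2}.
\end{cases}
\tag{1}
$$

### 1.1 Contributions

We give a polynomial-time algorithm that computes explicit features from $\tilde O(q^\star)$ products. Any $\gamma$-approximate linear $k$-means algorithm applied to these features has ratio $\gamma(1+\epsilon)$ for the kernel problem. For every $\epsilon\le1$, this improves on $k/\epsilon$ by a factor of at least $\sqrt k$, up to logarithms. The number of points and the conditioning enter only through logarithms.

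We prove a matching lower bound in every regime of (1). It applies to the task of outputting a single good partition. For large and moderate $\epsilon$, we hide a matching behind noise that an adaptive algorithm can cancel in only a few directions. For small $\epsilon$, we show that a planted clustering below the spectral threshold needs a nearly linear number of products.

### 1.2 Relation to Prior Work

Musco and Musco (2017) obtain the ratio $1+\epsilon$ from $\tilde O(k/\epsilon)$ sampled columns. Fernández, Woodruff, and Yasuda (2019) prove that $\Omega(nk/\epsilon)$ entries must be read, so column sampling cannot do better. Their bound does not cover general products.

For explicit vectors, a random projection to $O(\epsilon^{-2}\log(k/\epsilon))$ dimensions preserves all clustering costs (Makarychev, Makarychev, and Razenshteyn, 2019). For a kernel matrix, this projection requires $K^{1/2}$, which is not available. Our guarantee for $\epsilon\le1$ is the partition version of projection-cost preservation (Feldman et al., 2013; Cohen et al., 2015).

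The algorithm uses several known ideas:

- deflation before random sampling (Meyer et al., 2021; Baston and Nakatsukasa, 2022) or before a Krylov method (Frangella et al., 2023);
- polynomial sampling of Gaussian vectors (Chow and Saad, 2014);
- fewer samples at higher polynomial degree (Hallman and Troester, 2022);
- randomly shifted grids (Arora, 1998) and successive halving of the point set (Mettu and Plaxton, 2004).

The main new step is to build a preconditioner from a hierarchy of partitions that is itself learned from the products.

Many lower bounds for matrix–vector algorithms reduce to block Krylov methods (Chewi et al., 2023; Bakshi and Narayanan, 2023; Dereziński et al., 2026). See Chen et al. (2026) for other simulation arguments and Zhang et al. (2026) for low-rank approximation. The block Krylov reduction replaces $q$ queries by about $q^2$ vectors, which is too generous for (1). We borrow its gradual exposure of a random rotation, but then work with a determinant of degree $q$.

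Planted problems in this model were studied by Simchowitz et al. (2018) and Rashtchian et al. (2021). Our argument for planted clusters borrows the sparse vector technique from differential privacy (Dwork and Roth, 2014).

### 1.3 Paper Organization

Section 2 fixes notation, and Section 3 states the results. Section 4 compares them with the Nyström method, and Section 5 concludes. The appendices contain the proofs.

## 2. Notation

**Matrices.** SPSD means symmetric positive semidefinite, and $\|x\|_Q^2=x^TQx$. We write $K=\Phi\Phi^T$, where $\Phi$ has rows $\phi_i$. A $\mathrm{GOE}(n)$ matrix is symmetric with independent centered Gaussian entries, of variance $1/n$ above the diagonal and $2/n$ on it. The letter $C$ denotes absolute constants whose values may change.

**Clustering.** For a partition $\mathcal J$, let $\Pi_{\mathcal J}$ be the orthogonal projection onto the span of its cluster indicators. Then

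$$
\mathrm{cost}(\mathcal J;\Phi)=\|(I-\Pi_{\mathcal J})\Phi\|_F^2=\sum_{J\in\mathcal J}\frac1{|J|}\sum_{\{i,j\}\subset J}\|\phi_i-\phi_j\|^2 .
\tag{2}
$$

Let $\mathrm{OPT}$ be the minimum over $k$-partitions. Splitting a cluster never increases the cost, so we take all $k$ parts to be nonempty. A partition is $\gamma$-approximate if its cost is at most $\gamma$ times the minimum.

**The model.** An algorithm chooses vectors $v$ adaptively and receives $Kv$. It has no other access to $K$. Arithmetic is exact.

**Logarithmic factors.** The algorithm is given a number $\kappa\ge\mathrm{tr}(K)/\mathrm{OPT}$. We put $\ell=\lceil C\log(n\kappa/\min\{\epsilon,1\})\rceil$, and $\tilde O$ hides powers of $\ell$. In the upper bounds, "with high probability" means failure probability $n^{O(1)}e^{-\Omega(\ell)}$. The case $\mathrm{OPT}=0$ is trivial: for Gaussian $v$, almost surely $(Kv)_i=(Kv)_j$ exactly when $\phi_i=\phi_j$.

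**Two scalar functions.** For a parameter $\Delta>0$, let $h(x)=x/(x+\Delta)$ and $f(x)=xh(x)$. For SPSD $\Sigma$ and $x\ge0$,

$$
z^Th(\Sigma)z=\min_y\big\{\|z-y\|^2+y^T\Sigma y/\Delta\big\},
\qquad
x\le 2f(x)+\sqrt{2\Delta f(x)} .
\tag{3}
$$

By the first identity, $\Sigma\preceq a\Sigma'$ with $a\ge1$ implies $h(\Sigma)\preceq a\,h(\Sigma')$.

## 3. Main Results

Section 3.1 gives the linear-algebraic tool that replaces low-rank approximation. Section 3.2 gives the clustering guarantee, and Section 3.3 shows that it is optimal.

### 3.1 Splitting the Feature Space

We split the feature space into a small part that is known exactly and a sequence of bands. Later bands cost more to sample, but they have less influence on a prescribed scatter matrix $\Sigma$.

**Theorem 1 (Splitting).** *Let $W$ be a known SPSD matrix and $\Sigma=\Phi^TW\Phi$. Suppose that $\mathrm{tr} f(\Sigma)\le T$. Fix an integer $r\ge\ell$ and put $\lambda_j=C4^{-j}(T/r+\Delta)$. After $O(r)$ products, with high probability, there are an orthogonal projection $P$ and SPSD matrices $Q_0,Q_1,\dots$ with the following properties.*

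1. *A factor of $\Phi P\Phi^T$ with at most $2r$ columns is known. A sample from $N(0,\Phi Q_j\Phi^T)$ costs $O(2^j)$ products.*
2. *The matrix $Q_{\ge j}=I-P-\sum_{i<j}Q_i$ is SPSD. Both $Q=Q_j$ and $Q=Q_{\ge j}$ satisfy $\|Q^{1/2}\Sigma Q^{1/2}\|_2\le\lambda_j$.*
3. *If $\lambda_j\le\Delta$, then $P+Q_0+\dots+Q_j\succeq h(\Sigma)/4$.*

### 3.2 Approximate Kernel $k$-Means

**Theorem 2 (Upper Bound).** *Let $K$ be SPSD, $k\ge1$, and $\epsilon>0$. A randomized polynomial-time algorithm makes $\tilde O(q^\star(k,\epsilon))$ products and outputs a matrix $B$ with $n$ rows. With probability at least $0.9$, every $\gamma$-approximate $k$-partition $\tilde{\mathcal J}$ of the rows of $B$ satisfies*

$$
\mathrm{cost}(\tilde{\mathcal J};\Phi)\le\gamma(1+\epsilon)\,\mathrm{OPT}.
$$

*If $\epsilon\le1$, then on the same event there is an $\alpha\ge0$ such that every $k$-partition $\mathcal J$ satisfies*

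$$
\big|\mathrm{cost}(\mathcal J;B)+\alpha-\mathrm{cost}(\mathcal J;\Phi)\big|\le\tfrac{\epsilon}{3}\,\mathrm{cost}(\mathcal J;\Phi).
\tag{4}
$$

The algorithm has three steps, which are specified in Appendix B.

1. **Anchors.** Learn partitions of the data from coarse to fine scales, each scale preconditioning the next. Use them to assign every point to one of $O(k\log n)$ anchor points.
2. **Preconditioner.** Learn such partitions for the anchors. For large $\epsilon$, this already gives $B$. Otherwise, combine the partitions and the assignments into a matrix $W$ with $\mathrm{tr}(WK)=\tilde O(k)$.
3. **Features.** Apply Theorem 1 to $W$. Keep $P$, take about $\min\{1,\lambda_j\}/\epsilon^2$ samples from band $j$, and discard the bands with $\lambda_j$ below about $\epsilon$.

**Remark 1.** Step 3 costs about $r+\epsilon^{-2}\min\{k/r,\sqrt{k/r}\}$ products, and optimizing $r$ gives the first two lines of (1). For large $\epsilon$ we take $\Delta\approx\epsilon^2$. The cost is then about $r+\sqrt{k/(r\Delta)}$, which gives the third line.

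### 3.3 A Matching Lower Bound

**Theorem 3 (Lower Bound).** *There are constants $k_0$ and $C$ such that the following holds for $k\ge k_0$ and $0<\epsilon\le\sqrt k$. Suppose that an algorithm returns a $(1+\epsilon)$-approximate $k$-partition with probability at least $0.9$ on every SPSD matrix with $n\le C(k+\sqrt k/\epsilon)$ and $\mathrm{tr}(K)/\mathrm{OPT}\le k$. Then its worst-case number of products is at least*

$$
\Big\lfloor q^\star(k,\epsilon)\big/\log^{C}\!\big(k/\min\{\epsilon,1\}\big)\Big\rfloor .
$$

On these instances, the factors hidden in Theorem 2 are also polylogarithmic in $k/\min\{\epsilon,1\}$.

The proof rests on two propositions. In both, $V$ is the matrix of the $q$ adaptive queries. We may take the queries to be orthonormal.

**Proposition 4 (Few Quiet Directions).** *There are constants $c_0,C_0>0$ with the following property. Let $1\le q\le M$ and $D$ be integers with $X=D/M\ge C_0$, and put $x(s)=X(1+(1/s-1)^2)$. Let $\Lambda$ be the $D\times D$ diagonal matrix with*

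$$
\Lambda_{jj}=x\big(\sqrt{j/M}\big)\in\big[\tfrac{D}{2j},\tfrac Dj\big]\quad\text{for } q\le j\le M,
$$

*and zeros elsewhere. Let $A=O\Lambda O^T+H$, where $O$ is Haar orthogonal and $H\sim\mathrm{GOE}(D)$ is independent of $O$. For any algorithm that queries $A$, with probability at least $1-D^{-2}$, the matrix $V^TA^2V$ has at most $Cq^{3/2}\sqrt{X/D}\,\log D$ eigenvalues in $[0,c_0X]$.*

**Proposition 5 (A Planted Set Stays Hidden).** *Let $s\in\{0,1\}^n$ have independent $\mathrm{Bernoulli}(p)$ entries with $p\le1/2$, and let $H\sim\mathrm{GOE}(n)$ be independent of $s$. For $\tau>0$, put $\theta=1/(\tau\sqrt n)$ and $b=pn/\theta^2$. Assume that $\theta\ge C\log n$ and $b\ge1$. Any algorithm that queries $H+\tau ss^T$ satisfies*

$$
\mathbb P\big\{\|V^Ts\|\ge\theta/2\big\}\le C\big(pb+b^{3/2}\sqrt{q/n}\big).
$$

## 4. Comparison to the Nyström Method

The table lists the number of products or columns used for the ratio $1+\epsilon$, with $\epsilon\le1$.

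| Method | Products or columns |
|---|---|
| Gaussian Nyström (Wang et al., 2019) | $O(k/\epsilon^2)$ |
| Power method (Wang et al., 2019) | $O(k/\epsilon)$ per iteration |
| Ridge leverage sampling (Musco and Musco, 2017) | $\tilde O(k/\epsilon)$ |
| Any method that reads only columns (Fernández et al., 2019) | $\Omega(k/\epsilon)$ |
| Theorems 2 and 3 | $\tilde\Theta\big(\min\{k^{1/3}\epsilon^{-4/3},\ \sqrt k/\epsilon\}\big)$ |

Counting products is appropriate when $K$ can be applied quickly, for example through a fast transform or a sparse solver. When a product requires all $n^2$ kernel evaluations, column sampling is cheaper.

## 5. Conclusion

We determined the number of matrix–vector products needed for kernel $k$-means clustering at every approximation ratio, up to polylogarithmic factors. A fixed accuracy takes about $k^{1/3}$ products. With polylogarithmically many products, the best possible ratio is about $\sqrt k$.

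We have not optimized the logarithms or studied finite precision. We do not know whether the dependence on $\log\kappa$ is necessary. Our lower bounds require $k\ge k_0$, and they do not cover algorithms that can also read individual entries for free.

## Appendix A. Proof of Theorem 1

We store a vector $\Phi^Tv$ of the feature space through its coefficients $v$. One product $Kv$ gives its inner products with all the $\phi_i$. It also gives the coefficients $WKv$ of $\Sigma\Phi^Tv$.

**Deflation.** We use Corollary 10.9 of Halko, Martinsson, and Tropp (2011). Let $F$ have singular values $\sigma_j$, let $\Omega$ be Gaussian with $2r\ge8$ columns, and let $P$ project onto the range of $F\Omega$. Then, except with probability $6e^{-r}$,

$$
\|(I-P)F\|_2^2\le C\Big(\sigma_{r+1}^2+\frac1r\sum_{j>r}\sigma_j^2\Big).
$$

Take $F=\Sigma\Phi^TW^{1/2}$, so that $FF^T=\Sigma^3$. Let $\mu_j$ be the eigenvalues of $\Sigma$ in decreasing order, and put $L=2(T/r+\Delta)$.

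Since $f(\mu_{r+1})\le T/r$, we have $\mu_{r+1}\le L$. Hence $\mu_j^3=\mu_j(\mu_j+\Delta)f(\mu_j)\le2L^2f(\mu_j)$ for $j>r$. Every unit vector $u$ with $Pu=0$ therefore satisfies

$$
u^T\Sigma u\le(u^T\Sigma^3u)^{1/3}\le CL.
$$

So $R=(I-P)\Sigma(I-P)$ has norm at most $\lambda_0$.

With $O(r)$ products we obtain an orthonormal basis $\Phi^TY$ of the range of $P$, together with $KY$. Then $\Phi P\Phi^T=(KY)(KY)^T$, and $P$ can be applied without further products.

**Bands.** Put $u_0(x)=x/\lambda_0$ and $u_{j+1}=4u_j(1-u_j)$. The polynomial $u_j$ has degree $2^j$, vanishes at $0$, and maps $[0,\lambda_0]$ into $[0,1]$. Since $\lambda_ju_j=\lambda_ju_j^2+\lambda_{j+1}u_{j+1}$, the polynomials $v_j(x)=u_j(x)/x$ satisfy

$$
1=\sum_{i<j}\lambda_i\,x\,v_i(x)^2+\lambda_jv_j(x).
\tag{5}
$$

Set $Q_j=\lambda_jRv_j(R)^2$. For standard Gaussian $g$, the vector $\sqrt{\lambda_j}\,v_j(R)(I-P)\Phi^TW^{1/2}g$ has covariance $Q_j$. This proves property 1.

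By (5), $Q_{\ge j}=\lambda_jv_j(R)(I-P)\succeq0$. Both matrices in property 2 commute with $R$ and vanish on the range of $P$. Thus $Q^{1/2}\Sigma Q^{1/2}=QR$, which equals $\lambda_ju_j(R)^2$ or $\lambda_ju_j(R)$. This proves property 2.

For property 3, let $w(x)=\sum_{i\le j}\lambda_ixv_i(x)^2$. If $\lambda_jv_j(x)\le1/2$, then $w(x)\ge1/2$ by (5). Otherwise the last term of $w(x)$ is at least $x/(4\lambda_j)\ge x/(4\Delta)$. In both cases $w(x)\ge h(x)/4$. Finally, restricting $y$ in (3) to the kernel of $P$ gives $h(\Sigma)\preceq P+h(R)$. ∎

## Appendix B. Proof of Theorem 2

Section B.1 gives two sketching lemmas. Section B.2 builds the partitions, Section B.3 finds the anchors, and Section B.4 completes the proof. We use $\tilde O(1)$ high-probability events and assume throughout that all of them hold.

### B.1 Technical Lemmas

**Lemma 6.** *Let $\Omega$ be standard Gaussian with $s\ge\ell$ columns. Put $E=\Omega\Omega^T/s-I$ and $\eta=C\sqrt{\ell/s}$. Each of the following holds with probability at least $1-2e^{-\ell}$.*

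1. *For a fixed symmetric $S$, $|\mathrm{tr}(SE)|\le\eta\|S\|_F$. In particular, $|x^TEy|\le\eta\|x\|\|y\|$ for fixed $x$ and $y$.*
2. *For fixed $x_1,\dots,x_n$, every $x=\sum_ic_ix_i$ satisfies $|x^TEx|\le2\eta\rho\|x\|+\eta^2\rho^2$, where $\rho=\sum_i|c_i|\|x_i\|$.*

*Proof.* Part 1 is Bernstein's inequality for a weighted sum of $\chi^2$ variables.

For part 2, we use the matrix deviation inequality of Liaw et al. (2017). If $\mathcal T$ is a symmetric subset of the unit ball with Gaussian width $w$, then with the stated probability

$$
\sup_{x\in\mathcal T}\big|\|\Omega^Tx\|-\sqrt s\|x\|\big|\le C(w+\sqrt\ell).
$$

Apply this to the convex hull of the vectors $\pm x_i/\|x_i\|$, whose width is $O(\sqrt\ell)$. ∎

By part 1, $O(\ell)$ products estimate $\mathrm{tr}(WK)$ within a factor of $2$, for any known SPSD $W$.

**Lemma 7.** *Let $\Sigma=\Phi^TW\Phi$ satisfy $\mathrm{tr} f(\Sigma)\le T$. With $\tilde O(1+(T/\Delta)^{1/3})$ products we can compute $z_1,\dots,z_n\in\mathbb R^{O(\ell)}$ such that, with high probability, all pairs satisfy*

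$$
\tfrac1{16}\|\phi_i-\phi_j\|_{h(\Sigma)}^2\le\|z_i-z_j\|^2\le\|\phi_i-\phi_j\|^2 .
$$

*Proof.* Apply Theorem 1 with $r=\ell+\lceil(T/\Delta)^{1/3}\rceil$, and take the first $j$ with $\lambda_j\le\Delta$. Then $2^j=O(1+(T/\Delta)^{1/3})$, and $Q=P+Q_0+\dots+Q_j$ satisfies $h(\Sigma)/4\preceq Q\preceq I$.

Draw $s=C\ell$ samples from $N(0,\Phi Q\Phi^T)$ as columns, divide by $\sqrt{2s}$, and let the $z_i$ be the rows. By Lemma 6, $\|z_i-z_j\|^2$ lies between $1/4$ and $1$ times $\|\phi_i-\phi_j\|_Q^2$. ∎

### B.2 Learning Partitions from Coarse to Fine

Fix $\Delta\ge1$, a set $S\subset[n]$, and a weight $\beta\in(0,1]$. Let $D_0=O(\ell^2)$ bound the total dimension of $\ell$ outputs of Lemma 7, and put $\zeta=20D_0$.

Using a trace estimate, choose $d_0$ with $4\,\mathrm{tr} K\le d_0^2\le16\,\mathrm{tr} K$, and put $d_t=d_0\zeta^{-t}$. Then $d_0$ bounds all distances, and $nd_\ell^2\le\mathrm{OPT}$.

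Each level $t=0,\dots,\ell$ consists of $\ell$ partitions $\mathcal P_{t,1},\dots,\mathcal P_{t,\ell}$ of $S$. At level $0$, each partition has a single cell. Let $L_{t,a}$ be the projection onto the vectors supported on $S$ that sum to zero on every cell of $\mathcal P_{t,a}$. Put

$$
W_t=\frac{\beta}{d_t^2}\sum_{a=1}^{\ell}L_{t,a},\qquad\Sigma_t=\Phi^TW_t\Phi .
$$

To pass to level $t+1$, apply Lemma 7 to $W_t$, obtaining vectors $z_i^t$. Then partition the concatenated vectors $(z_i^0,\dots,z_i^t)$ by $\ell$ independent, uniformly shifted grids of side $d_t$.

Let $y_i=(z_i^0,\dots,z_i^{\ell-1})$. Note that $\|y_i-y_j\|_\infty\le\|\phi_i-\phi_j\|$.

**Lemma 8.** *The construction uses $\tilde O(1+(\beta|S|/\Delta)^{1/3})$ products. With high probability, the following hold at every level $t$.*

1. *Given the earlier levels, a fixed subset of $S$ with feature-space diameter at most $d_t$ lies in one cell of $\mathcal P_{t,a}$ with probability at least $0.9$. Every pair with $\|y_i-y_j\|_\infty\le d_t$ shares a cell at level $t$.*
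2. *$\mathrm{tr} f(\Sigma_t)=\tilde O(\beta|S|)$.*
3. *If $\beta=1$ and $i,j$ share a cell at level $t$, then $\|\phi_i-\phi_j\|^2=\tilde O(\sqrt\Delta)\,d_t^2$.*

*Proof.* All claims are immediate at level $0$.

At level $t\ge1$, a grid cuts the cube of radius $d_t$ around a given point with probability at most $2D_0d_t/d_{t-1}=0.1$. With high probability, each point's cube is therefore uncut in at least one of the $\ell$ grids. This proves part 1.

A cell at level $t+1$ lies in the radius-$d_t$ cube of any of its members. So it lies inside a cell of some $\mathcal P_{t,a'}$. Group the cells of $\mathcal P_{t+1,a}$ by this index $a'$. The within-cell projections of one group sum to a projection whose range lies in that of $L_{t,a'}$. Hence $L_{t+1,a}\preceq\sum_{a'}L_{t,a'}$, and so $\Sigma_{t+1}\preceq\ell\zeta^2\Sigma_t$.

By Lemma 7, two points in a common cell at level $t+1$ satisfy

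$$
\|\phi_i-\phi_j\|^2_{h(\Sigma_t)}\le16D_0d_t^2 .
\tag{6}
$$

Using (2) in this norm,

$$
\mathrm{tr} f(\Sigma_{t+1})\le\ell\zeta^2\,\mathrm{tr}\big(\Sigma_{t+1}h(\Sigma_t)\big)\le\ell\zeta^2\cdot\frac{\beta\ell|S|}{d_{t+1}^2}\cdot16D_0d_t^2=\tilde O(\beta|S|).
$$

This bound does not depend on $t$. It proves part 2 and supplies the value of $T$ for the next call to Lemma 7, which gives the product count.

For part 3, let $i,j$ share a cell at level $t+1$, and put $x=\phi_i-\phi_j$. They also share a cell at level $t$, so $\Sigma_t\succeq xx^T/(2d_t^2)$. Thus

$$
\|x\|^2_{h(\Sigma_t)}\ge2d_t^2\,f\big(\|x\|^2/(2d_t^2)\big).
$$

Now apply (6) and the second inequality in (3). ∎

### B.3 Finding Anchors

**Lemma 9.** *Put $m=k(\lceil\log_2n\rceil+1)$. With $\tilde O(1+(k/\Delta)^{1/3})$ products we can assign to each $i$ a data point $a_i\in\{\phi_1,\dots,\phi_n\}$, using at most $m$ distinct points. With probability at least $0.95$,*

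$$
\sum_i\|\phi_i-a_i\|^2=\tilde O(\sqrt\Delta)\,\mathrm{OPT},
$$

*and the optimal $k$-means cost of $a_1,\dots,a_n$ is at most $100\,\mathrm{OPT}$.*

*Proof.* Start with $S=[n]$. While $|S|>k$, run Section B.2 with $\beta=k/|S|$. Take the last level $t$ at which some partition has at most $k$ cells that cover half of $S$. Record these cells and remove them from $S$. When $|S|\le k$, record the remaining points as singletons. At most $m$ cells are recorded.

Consider one round, and put $d^*=4\sqrt{\mathrm{OPT}/|S|}$. By Markov's inequality, the optimal clustering gives $k$ disjoint sets of diameter at most $d^*$ that cover three quarters of $S$.

At a level with $d_t\ge d^*$, the sets cut by a given partition contain at most $0.1|S|$ points in expectation. With probability at least $0.6$, they contain at most $|S|/4$ points. With high probability, one of the $\ell$ independent partitions therefore qualifies. Hence the selected level has $d_t\le\zeta d^*$.

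Let $L$ be the within-cell projection of the cells recorded in this round, and let $\Pi^*$ belong to an optimal partition. In the decomposition

$$
L\Phi=L\Pi^*\Phi+L(I-\Pi^*)\Phi,
$$

the first term has rank at most $k$, and the second has squared Frobenius norm at most $\mathrm{OPT}$. So the eigenvalues of $\Phi^TL\Phi$ after the $k$-th sum to at most $\mathrm{OPT}$.

Also $\Phi^TL\Phi\preceq(d_t^2/\beta)\Sigma_t$, and $T=\mathrm{tr} f(\Sigma_t)=\tilde O(k)$. By (3) and the Cauchy–Schwarz inequality, the first $k$ eigenvalues sum to at most

$$
\frac{d_t^2}{\beta}\big(2T+\sqrt{2k\Delta T}\big)=\tilde O(\sqrt\Delta)\,|S|d_t^2=\tilde O(\sqrt\Delta)\,\mathrm{OPT}.
$$

There are $O(\log n)$ rounds, so the recorded cells have total cost $\tilde O(\sqrt\Delta)\,\mathrm{OPT}$.

Choose a uniformly random anchor in each cell. The expectation of $\sum_i\|\phi_i-a_i\|^2$ is twice the cost of the cells. The expected total squared distance from the $a_i$ to the optimal centers is $\mathrm{OPT}$. Markov's inequality gives both claims. ∎

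### B.4 Completing the Proof of Theorem 2

Apply Lemma 9, and then run Section B.2 on the anchors with $\beta=1$. This takes $\tilde O(1+(k/\Delta)^{1/3})$ products. Let $A$ have rows $a_i$, and let $R=\Phi-A$ have rows $r_i$.

**Large $\epsilon$.** Let row $b_i$ of $B$ be the vector $y$ of the anchor $a_i$. For two anchors, let $t$ be the last level at which they share a cell. By Lemma 8(1), either $t=\ell$ or $d_{t+1}<\|b_i-b_j\|$. Lemma 8(3) then gives

$$
\ell^{-1}\|b_i-b_j\|^2\le\|a_i-a_j\|^2\le\tilde O(\sqrt\Delta)\big(\|b_i-b_j\|^2+d_\ell^2\big).
$$

By (2) and Lemma 9, a $\gamma$-approximate partition for $B$ has cost $\tilde O(\gamma\sqrt\Delta)\,\mathrm{OPT}$ on $A$. The same holds on $\Phi$, because $\mathrm{cost}(\mathcal J;\Phi)\le2\,\mathrm{cost}(\mathcal J;A)+2\|R\|_F^2$.

The ratio is thus at most $\gamma\ell^{C_1}\sqrt\Delta$ for a constant $C_1$. If $\epsilon\ge\ell^{C_1}$, take $\Delta=(\epsilon/\ell^{C_1})^2$. If $1<\epsilon<\ell^{C_1}$, use the algorithm below with $\epsilon=1$.

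**The preconditioner for $\epsilon\le1$.** Take $\Delta=1$ in the steps above. A trace estimate gives a number $\Gamma$ with

$$
\|R\|_F^2+nd_\ell^2\le\Gamma=\tilde O(\mathrm{OPT}).
$$

Define

$$
\Sigma=\frac m\Gamma R^TR+\sum_{t=0}^{\ell}\Sigma_t ,
$$

where the $\Sigma_t$ come from the run on the anchors. This matrix equals $\Phi^TW\Phi$ for a known $W$. By Lemma 8(3), $\mathrm{tr}\,\Sigma\le T$ for some $T=\tilde O(k)$.

Suppose that $0\preceq Q\preceq I$ and $\|Q^{1/2}\Sigma Q^{1/2}\|_2\le\lambda$. Put $\bar\lambda=\min\{1,\lambda\}$. Two anchors with difference $x$ share a cell at a level with $d_t\le\zeta\|x\|+d_\ell$, and then $xx^T\preceq2d_t^2\Sigma$. Also $\|RQ^{1/2}\|_2^2\le\lambda\Gamma/m$. Hence

$$
\|a_i-a_j\|_Q^2\le\tilde O(\bar\lambda)\big(\|a_i-a_j\|^2+\Gamma/n\big),
\qquad
\|\Pi RQ^{1/2}\|_F^2\le\bar\lambda\Gamma
\tag{7}
$$

for every orthogonal projection $\Pi$ of rank at most $m$.

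**The features.** Put $\epsilon_0=\epsilon/\ell^{C_2}$ for a large constant $C_2$. Apply Theorem 1 with $r=\ell+\lceil q^\star\rceil$ and with its parameter $\Delta$ set to $T/r$. This is allowed because $f(x)\le x$.

Let $j_0$ be the first index with $\lambda_{j_0}\le\epsilon_0$. The matrix $B$ consists of the factor of $\Phi P\Phi^T$ and the Gaussian blocks

$$
\Phi Q_j^{1/2}\Omega_j/\sqrt{s_j},\qquad s_j=\lceil\ell\bar\lambda_j/\epsilon_0^2\rceil,\qquad j<j_0,
$$

where $\Omega_j$ has $s_j$ columns. Since $2^j=\sqrt{\lambda_0/\lambda_j}$ and $\lambda_0=\tilde O(k/r)$, the number of products is

$$
O\Big(r+\sum_{j<j_0}s_j2^j\Big)=\tilde O\Big(r+\epsilon^{-2}\min\{k/r,\sqrt{k/r}\}\Big)=\tilde O(q^\star).
$$

**The error.** Fix a $k$-partition $\mathcal J$. For symmetric $S$, let $c(S)=\mathrm{tr}((I-\Pi_{\mathcal J})\Phi S\Phi^T)$. Put $S_j=Q_j^{1/2}(\Omega_j\Omega_j^T/s_j-I)Q_j^{1/2}$. Then

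$$
\mathrm{cost}(\mathcal J;B)-\mathrm{cost}(\mathcal J;\Phi)=\sum_{j<j_0}c(S_j)-c(Q_{\ge j_0}).
$$

Let $g_i$ be the average of $a_i-a_{i'}$ over the points $i'$ in the cluster of $i$. Let $\bar r_J$ be the average of the $r_i$ over $J$. The $g_i$ sum to zero on each cluster, so

$$
c(S)=\sum_ig_i^TSg_i+2\sum_ig_i^TSr_i+\sum_ir_i^TSr_i-\sum_{J\in\mathcal J}|J|\,\bar r_J^TS\bar r_J .
\tag{8}
$$

Put $U=2\,\mathrm{cost}(\mathcal J;A)+\Gamma$, which is $\tilde O(\mathrm{cost}(\mathcal J;\Phi))$. By (2) and (7),

$$
\sum_i\mathrm{avg}_{i'}\|a_i-a_{i'}\|_Q^2=\tilde O(\bar\lambda U).
$$

*Sampled bands.* Take $S=S_j$ and $Q=Q_j$. Apply Lemma 6(1) to all pairs of vectors $Q^{1/2}(a_i-a_{i'})$ and $Q^{1/2}r_i$, and to the matrix $Q^{1/2}R^TRQ^{1/2}$. By (7), this matrix has Frobenius norm at most $\sqrt{\bar\lambda_j}\,\Gamma$. Apply Lemma 6(2) to the vectors $Q^{1/2}r_i$. None of these events depends on $\mathcal J$.

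By (7) and the Cauchy–Schwarz inequality, the four terms of (8) are bounded in absolute value by

$$
\tilde O(\eta\bar\lambda_jU),\qquad
\tilde O\big(\eta\sqrt{\bar\lambda_jU\Gamma}\big),\qquad
\eta\sqrt{\bar\lambda_j}\,\Gamma,\qquad
2\eta\sqrt{\bar\lambda_j}\,\Gamma+\eta^2\Gamma .
$$

We have $\eta\sqrt{\bar\lambda_j}=O(\epsilon_0)$. Since $\bar\lambda_j\ge\epsilon_0$, we also have $\eta^2=O(\epsilon_0)$. So $|c(S_j)|=\tilde O(\epsilon_0U)$.

*Discarded bands.* Take $S=Q=Q_{\ge j_0}$. By (7), the first and fourth terms of (8) are $\tilde O(\epsilon_0U)$. The matrix $G=(I-\Pi_{\mathcal J})A$ has rows $g_i$ and rank at most $m$. If $\Pi$ projects onto its column space, the second term equals $2\langle GQ^{1/2},\Pi RQ^{1/2}\rangle$, which is $\tilde O(\epsilon_0U)$ by (7). The third term is a number $\alpha\ge0$ that does not depend on $\mathcal J$.

There are $\tilde O(1)$ bands, so (4) holds once $C_2$ is large enough. Finally, let $\mathcal J^*$ be optimal for $\Phi$. Then

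$$
(1-\tfrac\epsilon3)\,\mathrm{cost}(\tilde{\mathcal J};\Phi)\le\mathrm{cost}(\tilde{\mathcal J};B)+\alpha\le\gamma\big(\mathrm{cost}(\mathcal J^*;B)+\alpha\big)\le\gamma(1+\tfrac\epsilon3)\,\mathrm{OPT},
$$

and $(1+\epsilon/3)/(1-\epsilon/3)\le1+\epsilon$. ∎

## Appendix C. Proof of Theorem 3

We construct random instances on which every deterministic algorithm with $q$ queries fails with probability above $1/2$. This suffices, because the coins of a randomized algorithm can be fixed. The instances satisfy the theorem's conditions with probability $1-o(1)$, where $o(1)$ refers to $k\to\infty$.

### C.1 Adaptive Gaussian Measurements

**Lemma 10.** *Let $Z$ be a standard Gaussian vector and $\xi$ a fixed vector. An observer measures adaptively chosen linear functionals of $Z$ (law $\mathbb P_0$) or of $Z+\xi$ (law $\mathbb P_1$). Let $\mathcal R$ be the least value of $\|\xi'\|^2$ over vectors $\xi'$ that agree with $\xi$ on all measured functionals. Then*

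$$
\mathrm{KL}(\mathbb P_0\|\mathbb P_1)=\tfrac12\,\mathbb E_0\mathcal R .
$$

*If $\mathcal R\le\rho$ always, then $\mathbb E_0(d\mathbb P_1/d\mathbb P_0)^2\le e^\rho$.*

*Proof.* Orthonormalize the functionals in order, and let $\Pi$ project onto their span. Then $\mathcal R=\|\Pi\xi\|^2$, and the likelihood ratio is $\exp(\langle\Pi\xi,Z\rangle-\mathcal R/2)$. Under $\mathbb P_0$, the inner product is a sum of martingale differences, which gives the first claim. The square of the ratio is $e^{\mathcal R}$ times the likelihood ratio for the shift $2\xi$, which gives the second. ∎

In standardized coordinates, a shift $E$ of a $\mathrm{GOE}(n)$ matrix has squared norm $\frac n2\|E\|_F^2$.

### C.2 A Hidden Matching

Assume that $\log^7k/\sqrt k\le\epsilon\le\sqrt k$, and put $q=\lfloor q^\star/\log^4k\rfloor$. We may assume $q\ge1$. Then $q\ge\epsilon^{-2}$.

**The instance.** Put $m=\lfloor k/3\rfloor$, $n=k+m$, and $D=4n$. For each $M_l=2^lq\le D/C_0$ with $l\ge0$, draw a matrix $A_l$ as in Proposition 4 and an $n\times D$ standard Gaussian matrix $G_l$. Draw $H\sim\mathrm{GOE}(n)$. Let $F$ be the adjacency matrix of $m$ uniformly random disjoint pairs. All these objects are independent. Set

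$$
K=\frac1D\sum_lG_lA_lG_l^T+H+2\nu_0I+\tau(I+F),
\qquad \nu_0=C\log^2n,\quad\tau=20\nu_0\epsilon .
$$

With probability $1-o(1)$, every $A_l$ satisfies $A_l\succeq-3I$, $|\mathrm{tr} A_l|=O(D\log D)$, and $\|A_l\|_F=O(D/\sqrt q)$. Standard norm bounds and Bernstein's inequality for Gaussian quadratic forms then give two facts, with probability $1-o(1)$:

- The matrix $K$ is SPSD.
- For some $\nu\in[\nu_0,3\nu_0]$, every entry of $K-\tau(I+F)-\nu I$ has absolute value at most $\delta=\nu_0/(4\sqrt q)$.

Note that $\delta\le\min\{\nu_0/4,\tau/16\}$.

For a $k$-partition, give a pair of points the score $2/|J|$ if both lie in a cluster $J$, and the score $0$ otherwise. The scores of all pairs sum to $n-k=m$. Let $Y$ be the total score of the hidden pairs. By (2),

$$
\big|\mathrm{cost}(\mathcal J;\Phi)-(\nu+\tau)m+\tau Y\big|\le2\delta m .
$$

Merging exactly the hidden pairs gives $Y=m$. Hence $\nu_0m/2\le\mathrm{OPT}\le3.5\,\nu_0m$, and $\mathrm{tr}(K)/\mathrm{OPT}=O(1+\epsilon)\le k$.

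A partition with $Y\le m/2$ costs at least $\tau m/4>\epsilon\,\mathrm{OPT}$ more than the optimum. By Markov's inequality, it suffices to show that the algorithm has $\mathbb EY=o(m)$.

**Removing one pair.** Fix one hidden pair $\{i,j\}$. Condition on the other pairs and on the $A_l$. Let $\mathbb P_0$ be the experiment in which $E=\tau(e_ie_j^T+e_je_i^T)$ is removed from $K$.

Under $\mathbb P_0$, the pair is uniform over at least $n^2/8$ possibilities and is independent of the run. Its expected score is therefore at most $8m/n^2=o(1)$. Scores lie in $[0,1]$. By Pinsker's inequality, it remains to show that the divergence between the two experiments is $o(1)$ on average.

Put $G=[G_0\ G_1\cdots]$ and $A=\bigoplus_lA_l$. At step $t$, reveal $G^Tv_t$ before the answer. Given this vector, the answer is affine in $(G,H)$, so Lemma 10 applies. Define

$$
U=AG^TV/D,\qquad N=nU^TU.
$$

A shift $(G',H')$ agrees with $(0,E)$ on all measurements if

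$$
G'^TV=0,\qquad G'U+H'V=EV .
$$

Write $a_i=V^Te_i$ and $w_i=e_i-Va_i$. Then

$$
EV=\tau V(a_ia_j^T+a_ja_i^T)+\tau w_ia_j^T+\tau w_ja_i^T .
$$

The first term is produced by $H'=\tau V(a_ia_j^T+a_ja_i^T)V^T$. A term $wa^T$ with $V^Tw=0$ is produced by

$$
G'=n\,w(Uc)^T,\qquad H'=wc^TV^T+Vcw^T,\qquad c=(I+N)^{-1}a .
$$

This shift has squared standardized norm $n\|w\|^2a^T(I+N)^{-1}a$. Thus

$$
\mathcal R\le C\tau^2n\big(a_i^T(I+N)^{-1}a_i+a_j^T(I+N)^{-1}a_j+\|a_i\|^2\|a_j\|^2\big).
$$

Averaging over the pair and using $\sum_ia_ia_i^T=I_q$ gives

$$
\mathbb E_0\mathcal R\le C\tau^2\big(\mathbb E_0\,\mathrm{tr}(I+N)^{-1}+q^2/n\big).
\tag{9}
$$

**Counting quiet directions.** Now average over the $A_l$ as well. Given everything except $A_l$, the run is an algorithm that queries $A_l$ at the vectors $G_l^Tv_t$.

Except with exponentially small probability, the smallest singular value of $G_l^T$ is at least $\sqrt n/2$. Also

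$$
N\succeq(n/D^2)\,V^TG_lA_l^2G_l^TV .
$$

Put $X_l=D/M_l$ and $\beta=Cq^{3/2}\log n/\sqrt n$. By Proposition 4, except with probability $O(n^{-2})$, the matrix $N$ has at most $\lfloor\beta\sqrt{X_l}\rfloor$ eigenvalues below $c_0X_l/64$.

The $X_l$ form a dyadic sequence from $D/q$ down to a constant. Therefore

$$
\mathbb E_0\,\mathrm{tr}(I+N)^{-1}\le C\sum_l\frac{\lfloor\beta\sqrt{X_l}\rfloor}{X_l}+\frac{Cq^2}n\le C\min\{\beta,\beta^2\}.
$$

Here only the terms with $X_l\ge\beta^{-2}$ are nonzero, and $q^2/n\le\min\{\beta,\beta^2\}$.

Our choice of $q$ gives $\beta=O(\epsilon^{-2}/\log^5k)$ for $\epsilon\le1$, and $\beta=O(\epsilon^{-1}/\log^5k)$ for $\epsilon\ge1$. Since $\tau^2=O(\epsilon^2\log^4k)$, the right side of (9) is $O(1/\log k)$. So $q$ queries do not suffice.

### C.3 Planted Clusters

Put $n=\lfloor\sqrt k/(8\epsilon)\rfloor$, and assume that $n\ge k$ and $n\ge k\log^4n$. Put $q=\lfloor n/\log^4k\rfloor$. Draw $H\sim\mathrm{GOE}(n)$ and independent vectors $s_1,\dots,s_k$ with independent $\mathrm{Bernoulli}(1/k)$ entries. Set

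$$
K=3I+H+\tau\sum_{c=1}^ks_cs_c^T,\qquad\tau=56\sqrt{k\log k}\,/\,n .
$$

With probability $1-o(1)$, the following hold:

- $\|H\|_2\le3$, so $K$ is SPSD.
- Every $s_c$ has at most $2n/k$ ones, and their supports together cover at least $n/2$ points.
- $2n\le\mathrm{tr} K\le8n$.
- $|\langle H,\Pi_{\mathcal J}\rangle|\le3\sqrt{k\log k}$ for every $k$-partition $\mathcal J$.

The last item is a union bound over at most $k^n$ Gaussian variables of variance $2k/n$. We have

$$
\mathrm{cost}(\mathcal J;\Phi)=\mathrm{tr} K-3k-\langle H,\Pi_{\mathcal J}\rangle-\tau Y,
\qquad Y=\sum_c\|\Pi_{\mathcal J}s_c\|^2\le2n .
$$

In particular, $\mathrm{tr}(K)/\mathrm{OPT}\le2$.

Assign each covered point to a set that contains it, and assign the other points arbitrarily. Call the resulting clusters $J_c$. By the Cauchy–Schwarz inequality,

$$
Y\ge\sum_c|J_c\cap\mathrm{supp}\,s_c|^2/|J_c|\ge n/4 .
$$

Any partition with $Y\le n/8$ therefore exceeds the optimum by at least

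$$
\tau n/8-6\sqrt{k\log k}=\sqrt{k\log k}>\epsilon\,\mathrm{OPT}.
$$

Append the $k$ indicators of the output clusters to the algorithm's queries. For each $c$, condition on the other planted vectors and apply Proposition 5. Its parameters are $p=1/k$, $b=56^2\log k$, and $\theta^2=n/(kb)$, and we have $(q+k)/n\le2/\log^4k$.

With probability $1-o(1)$, we get $\|\Pi_{\mathcal J}s_c\|^2\le\theta^2=o(n/k)$. On the event listed above, each such term is always at most $2n/k$. So $Y$ has expectation $o(n)$ on that event, and $q$ queries do not suffice.

### C.4 Completing the Proof of Theorem 3

Suppose that neither Section C.2 nor Section C.3 applies. Then $\epsilon<\log^7k/\sqrt k$ and $q^\star\le\sqrt k/\epsilon=O(k\log^4(k/\epsilon))$. An algorithm for $\epsilon$ also works for $\epsilon'=\log^7k/\sqrt k$. For $\epsilon'$, Section C.2 gives the lower bound $k/\log^{O(1)}k$, which is enough. ∎

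## Appendix D. Proof of Proposition 4

We may write $A=O(\Lambda+H)O^T$ and assume that the algorithm is deterministic. We work in the eigenbasis of $\Lambda$. Thus $v_t$ now denotes $O^T$ times the $t$-th query, and $y_t=(\Lambda+H)v_t$.

Put $\mathcal I=\{q,\dots,M\}$ and $\Xi=q^{3/2}\log D/\sqrt M$. Fix $b=\lfloor C'\Xi\rfloor+1$ for a large constant $C'$. We may assume $b\le q$. We must show that $V^T(\Lambda+H)^2V$ is unlikely to have $b$ eigenvalues in $[0,c_0X]$.

**Step 1: Generating the run from Gaussian vectors.** Let $G=[g_1\cdots g_{2q}]$ have independent $N(0,1/D)$ entries, and let $\omega$ be an independent random seed. Put

$$
u_{2t-1}=g_{2t-1},\qquad u_{2t}=\Lambda v_t+g_{2t}.
$$

We expose $O$ on the span of the $u_j$, and $H$ on the span of the $v_t$. We maintain that each image $Ou_j$ is a function of $\omega$ and the Gram matrix of $u_1,\dots,u_j$. Round $t$ has three parts.

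1. The query lies in the span of $Ou_1,\dots,Ou_{2t-2}$ and one further unit vector orthogonal to them. The preimage of that vector is uniform on the unit sphere of $\{u_1,\dots,u_{2t-2}\}^\perp$. We take it to be the direction of the component of $g_{2t-1}$ in that space.
2. The component of $Hv_t$ orthogonal to $v_1,\dots,v_{t-1}$ is distributed as that of $g_{2t}+\zeta_tv_t$, where $\zeta_t\sim N(0,1/D)$ is drawn from $\omega$. The remaining components of $y_t$ are fixed by $\langle v_{t'},y_t\rangle=\langle y_{t'},v_t\rangle$.
3. The image under $O$ of the new direction in $u_{2t}$ is uniform in the unexposed space. We draw it from $\omega$.

This generates the correct law. Each $v_t$ is a combination of $u_1,\dots,u_{2t-1}$, and each $y_t$ is a combination of $u_1,\dots,u_{2t}$. In both cases the coefficients depend only on $\omega$ and the Gram matrix of the vectors involved.

Let $T$ be the full $2q\times2q$ Gram matrix. Let $Z$ be the $2q\times q$ coefficient matrix of $V$, and let $Z_2$ consist of its even rows. Then $Z_2$ is strictly upper triangular, and $V=GZ+\Lambda VZ_2$.

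Let $R$ be the $q\times b$ matrix of orthonormal eigenvectors for the $b$ smallest eigenvalues of $V^T(\Lambda+H)^2V$. Put $P(x)=Z(I-xZ_2)^{-1}R$. If $G_j$ denotes row $j$ of $G$, then row $j$ of $VR$ is $G_jP(\Lambda_{jj})$.

Choose $Q$ with $b$ orthonormal columns whose span contains the range of $P(0)$. Since $\det(I-xZ_2)=1$,

$$
\psi(x):=\det\big(Q^TP(x)\big)=\pm\det\begin{bmatrix}I-xZ_2&R\\Q^TZ&0\end{bmatrix}.
\tag{10}
$$

So $\psi$ has degree at most $q$, whatever the value of $b$. Both $P$ and $\psi$ are functions of $(\omega,T)$.

**Step 2: The cost of adaptivity.** Outside $\mathcal I$, the coordinates of $u_j$ equal those of $g_j$. Their contribution to $DT$ is a standard Wishart matrix of order $m=2q$ with $\nu\ge D/2\ge m+3$ degrees of freedom. This matrix is independent of $(G_{\mathcal I},\omega)$.

Its density is at most $1$. Indeed, with $a=(\nu-m-1)/2$, the unnormalized density is at most $(2^a\Gamma(a+1))^m$, where $\Gamma$ is the gamma function. The normalizing constant $2^{\nu m/2}\pi^{m(m-1)/4}\prod_{j=1}^m\Gamma(\frac{\nu-j+1}2)$ is larger.

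Consider the entries $T_{ij}$ with $i\le j$. Their contribution from $\mathcal I$ depends only on $G_{\mathcal I}$, $\omega$, and the leading $(j-1)\times(j-1)$ block of $T$. Given $(G_{\mathcal I},\omega)$, the map from the Wishart matrix to $DT$ is therefore a triangular shift, which preserves volume. So the conditional density of $DT$ is also at most $1$.

When $\|G\|_2\le2$, the entries of $T$ are at most $(D+2)^2$ in absolute value. For any event $\mathcal B$ determined by $(G_{\mathcal I},\omega,T)$, integration over this box gives

$$
\mathbb P\{\mathcal B,\ \|G\|_2\le2\}\le e^{Cq^2\log D}\sup_{\omega,T}\ \mathbb P_{G_{\mathcal I}}\{\mathcal B\}.
\tag{11}
$$

On the right, $\omega$ and $T$ are held fixed.

**Step 3: Anticoncentration.** For $j\in\mathcal I$, put $s_j=\sqrt{j/M}$, $x_j=x(s_j)$, and $w_j=(jM)^{-1/2}$. Define

$$
\chi_j=\log|\psi(x_j)|-\frac b2\log\frac{eD\|G_jP(x_j)\|^2}{b},
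$$

with $\chi_j=-\infty$ if $\psi(x_j)=0$.

Fix $(\omega,T)$. Since $\det(P^TP)\ge\psi^2$, the vector $\sqrt D\,G_jP(x_j)$ has density at most $(2\pi)^{-b/2}/|\psi(x_j)|$. The unit ball of $\mathbb R^b$ has volume at most $(2\pi e/b)^{b/2}$. Hence $\mathbb P\{\chi_j\ge t\}\le e^{-t}$, and the $\chi_j$ are independent. It follows that

$$
\mathbb E\exp\Big(\frac1{2w_q}\sum_jw_j\chi_j^+\Big)\le\prod_j\Big(1-\frac{w_j}{2w_q}\Big)^{-1}\le\exp\Big(\frac1{w_q}\sum_jw_j\Big).
$$

Now use $\sum_jw_j\le2$, Markov's inequality, and (11). In the actual run, except with probability $D^{-3}+e^{-\Omega(D)}$,

$$
\sum_jw_j\chi_j^+\le4+Cw_qq^2\log D=4+C\Xi .
\tag{12}
$$

**Step 4: The determinant at zero.** Assume (12). Assume also that $\|H\|_2\le3$, $\|G\|_2\le2$, and $\sigma_{\min}(G_{\mathcal I^c})\ge1/2$. These fail with probability $e^{-\Omega(D)}$. Put $\delta=e^{-20}/4$ and $c_0=\delta^2/8$, and take $C_0\ge9/c_0$ large.

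Suppose that the $b$ smallest eigenvalues are at most $c_0X$. Then $\|\Lambda VR\|_2\le2\sqrt{c_0X}$. The nonzero entries of $\Lambda$ are at least $X$. So every unit vector in the range of $VR$ has norm at least $1/2$ outside $\mathcal I$.

Since $(VR)_{\mathcal I^c}=G_{\mathcal I^c}P(0)$, we obtain $|\psi(0)|\ge4^{-b}$. Similarly, $V_{\mathcal I^c}=G_{\mathcal I^c}Z$ gives $\|Z\|_2\le2$. By (10), $|\psi(x)|\le(4+2|x|)^{2q}$.

Define $U(s)=\log^+(|\psi(x(s))|/\delta^b)$ for $0<s\le1$. The last bound shows that $U(s)\le Cq\log(D/s)$.

Every polynomial $F$ satisfies Poisson's inequality

$$
\log|F(\mathrm i)|\le\frac1\pi\int_{\mathbb R}\frac{\log|F(y)|}{1+y^2}\,dy .
$$

Apply it to $F(y)=\psi(X(1+y^2))/\delta^b$, and substitute $s=1/(1+y)$ for $y\ge0$. Since $1+y^2\ge(1+y)^2/2$, we obtain

$$
15b\le\frac\pi4\log\frac{|\psi(0)|}{\delta^b}\le\int_0^1U(s)\,ds .
\tag{13}
$$

We now bound the integral through its values on the grid $s_j$. Since $\log^+(et)\le t$,

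$$
U(s_j)\le\chi_j^++\frac{D\|G_jP(x_j)\|^2}{2\delta^2}.
$$

Also $w_j/x_j^2\le4/(DX)$, and

$$
\sum_jx_j^2\|G_jP(x_j)\|^2=\|\Lambda VR\|_F^2\le4c_0Xb .
$$

Together with (12), these give $\sum_jw_jU(s_j)\le4+b+C\Xi$.

The interval $[s_j,s_{j+1}]$ has length at most $w_{j+1}\le w_j$. We split the integral into three parts.

- On an interval where $\psi(x(s))$ is monotone, $U$ is at most its larger endpoint value. These intervals contribute at most $2\sum_jw_jU(s_j)\le10b+C\Xi$.
- There are at most $q$ other intervals, because $\deg\psi\le q$. They contribute at most $q\cdot w_q\cdot Cq\log D=C\Xi$.
- The interval $(0,s_q]$ contributes at most $Cqs_q\log D=C\Xi$.

So (13) gives $5b\le C\Xi$. For large $C'$, this contradicts the choice of $b$. ∎

## Appendix E. Proof of Proposition 5

The algorithm learns little about any one coordinate of $s$ until its queries overlap with $s$. We halt it when the overlap becomes large, in a way that also reveals little about each coordinate.

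**The referee.** Let $\nu_0,\dots,\nu_q$ be independent standard exponential variables, and put $V_t=[v_1\cdots v_t]$. After $v_t$ is announced, a referee halts the run without answering if

$$
\|V_t^Ts\|+\nu_t\ge\theta+\nu_0 .
$$

Let $P$ project onto all announced queries, and put $Z=\mathbb E\|Ps\|^2$. Let $\mathcal G$ be the event that every $\nu_t\le\theta/4$ and that $\|s\|^2\le2pn$. It fails with probability at most $n^{-3}$.

On $\mathcal G$, answered queries satisfy $\|V_t^Ts\|\le5\theta/4$, and a halt implies $\|Ps\|\ge3\theta/4$. The probability in the proposition is therefore at most $4Z/\theta^2+n^{-3}$.

For fixed queries, changing one coordinate of $s$ changes each $\|V_t^Ts\|$ by at most $1$. The referee's decisions are preserved if we also add $1$ to $\nu_0$ and, in case of a halt at time $t$, add $2$ to $\nu_t$. So the probability of any sequence of decisions changes by a factor of at most $e^3$.

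**Changing one coordinate.** Fix $i$, and let $s'$ be $s$ with its $i$-th coordinate set to zero. Condition on $s'$, and assume that $\|s'\|^2\le2pn$. Let $\mathbb E_0$ and $\mathbb E_1$ refer to $s_i=0$ and $s_i=1$.

Truncate the transcript at the first announcement for which $\|V_t^Te_i\|^2>1/b$ or $\|V_t^Ts'\|>2\theta$. Let $P'$ project onto the queries announced in the truncated transcript.

The two matrices differ by $E=\tau(e_is'^T+s'e_i^T+e_ie_i^T)$. The queries $V$ answered before truncation satisfy

$$
\|EV\|_F\le\tau\big(2\theta+(\sqrt{2pn}+1)/\sqrt b\big)\le5\tau\theta .
$$

The symmetric matrix $E-(I-VV^T)E(I-VV^T)$ agrees with $E$ on $V$, and its squared Frobenius norm is at most $2\|EV\|_F^2$. So Lemma 10 applies with $\mathcal R\le25$.

The likelihood ratio of the truncated transcript is this Gaussian ratio times the referee's factor, which is at most $e^3$. By the Cauchy–Schwarz inequality, every nonnegative function $F$ of the truncated transcript satisfies

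$$
\mathbb E_1F\le C(\mathbb E_0F^2)^{1/2}.
\tag{14}
$$

**A self-bounding inequality.** Call $i$ heavy if $P_{ii}>1/b$, and light otherwise. There are at most $qb$ heavy indices.

On $\mathcal G$, a truncation caused by $\|V_t^Ts'\|>2\theta$ coincides with a halt. Hence, on $\mathcal G$, the index $i$ is heavy exactly when $P'_{ii}>1/b$, and $P'=P$ when $i$ is light.

Apply (14) to the two functions

$$
\big(|(P's')_i|+P'_{ii}\big)\mathbf 1\{P'_{ii}\le1/b\}
\qquad\text{and}\qquad
\mathbf 1\{P'_{ii}>1/b\}.
$$

Under $\mathbb E_0$ we have $s'=s$, and the event $s_i=0$ has probability at least $1/2$. Averaging over $s'$ and summing over $i$ gives

$$
\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_{i\text{ light}}s_i(Ps)_i\Big]
\le Cp\sum_i\Big(\mathbb E\big[(Ps)_i^2+P_{ii}\big]+n^{-2}\Big)^{1/2}
\le Cp\sqrt{n(Z+q)},
$$

$$
W:=\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_{i\text{ heavy}}s_i\Big]
\le Cp\sum_i\mathbb P\{i\text{ heavy}\}^{1/2}
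\le Cp\sqrt{nqb}.
$$

Now $\|Ps\|^2=\sum_is_i(Ps)_i$. On $\mathcal G$, the heavy indices contribute at most $\sqrt{WZ}$ in expectation. Therefore

$$
Z\le Cp\sqrt{n(Z+q)}+\sqrt{WZ}+n^{-2}.
$$

Solving gives $Z\le C(p^2n+p\sqrt{nqb})$. Dividing by $\theta^2=pn/b$ proves the proposition. ∎

## References

- S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *JACM*, 1998.
- A. Bakshi and S. Narayanan. Krylov methods are (nearly) optimal for low-rank approximation. *FOCS*, 2023.
- R. Baston and Y. Nakatsukasa. Stochastic diagonal estimation: probabilistic bounds and an improved algorithm. arXiv:2201.10684, 2022.
- C. Chen, E. Epperly, M. Mahoney, R. Meyer, and J. Urschel. A new angle on matrix-vector complexity. arXiv:2611.31955, 2026.
- S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan. Query lower bounds for log-concave sampling. *FOCS*, 2023.
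- E. Chow and Y. Saad. Preconditioned Krylov subspace methods for sampling multivariate Gaussian distributions. *SIAM J. Sci. Comput.*, 2014.
- M. Cohen, S. Elder, C. Musco, C. Musco, and M. Persu. Dimensionality reduction for k-means clustering and low rank approximation. *STOC*, 2015.
- M. Dereziński, E. Epperly, and R. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
- C. Dwork and A. Roth. *The Algorithmic Foundations of Differential Privacy*. Now Publishers, 2014.
- D. Feldman, M. Schmidt, and C. Sohler. Turning big data into tiny data. *SODA*, 2013.
- M. Fernández, D. Woodruff, and T. Yasuda. Tight kernel query complexity of kernel ridge regression and kernel k-means clustering. *ICML*, 2019.
- Z. Frangella, J. Tropp, and M. Udell. Randomized Nyström preconditioning. *SIAM J. Matrix Anal. Appl.*, 2023.
- N. Halko, P.-G. Martinsson, and J. Tropp. Finding structure with randomness. *SIAM Review*, 2011.
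- E. Hallman and D. Troester. A multilevel approach to stochastic trace estimation. *Linear Algebra Appl.*, 2022.
- C. Liaw, A. Mehrabian, Y. Plan, and R. Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. *Geometric Aspects of Functional Analysis*, 2017.
- K. Makarychev, Y. Makarychev, and I. Razenshteyn. Performance of Johnson–Lindenstrauss transform for k-means and k-medians clustering. *STOC*, 2019.
- R. Mettu and C. G. Plaxton. Optimal time bounds for approximate clustering. *Machine Learning*, 2004.
- R. Meyer, C. Musco, C. Musco, and D. Woodruff. Hutch++: optimal stochastic trace estimation. *SOSA*, 2021.
- C. Musco and C. Musco. Recursive sampling for the Nyström method. *NeurIPS*, 2017.
- C. Rashtchian, D. Woodruff, P. Ye, and H. Zhu. Average-case communication complexity of statistical problems. *COLT*, 2021.
- M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.
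- S. Wang, A. Gittens, and M. Mahoney. Scalable kernel k-means clustering with Nyström approximation: relative-error bounds. *JMLR*, 20, 2019.
- H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin. Matrix-vector complexity of low-rank approximation. arXiv:2609.35840, 2026.
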